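# On a 1.462-Approximate Algorithm for the Optimal Communication Tree Construction Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a connected undirected graph with nonnegative rational edge weights, each vertex of a spanning tree pays the weight of its heaviest tree edge, and the total payment is to be minimized. For every fixed $\varepsilon>0$, we give a deterministic polynomial algorithm with approximation ratio $\gamma=421/288+\varepsilon$, where $421/288<1.462$. The best earlier ratio known to us from the literature is $3/2+\varepsilon$, attained in expectation by a randomized algorithm. If the edge weights of a minimum spanning tree lie in $[a,b]$ with $a\ge 0$ and $b>0$, then the ratio improves to $\gamma b/(b+(\gamma-1)a)$.

Keywords: *min-power symmetric connectivity, spanning tree, approximate algorithm, local search, submodular function*

## INTRODUCTION

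Two elements of a wireless network can exchange messages directly if each of them transmits with enough power to reach the other. One transmission serves all receivers within range, so the energy consumption of an element is determined by its most expensive link. Keeping a network connected at the least energy cost therefore means choosing a spanning tree that minimizes the sum of these vertex costs. This is the *Min-Power Symmetric Connectivity Problem*.

The problem is NP-hard, and a minimum spanning tree is a 2-approximate solution [1, 8]. Erzin, Plotnikov, and Shamardin [3] refined this estimate. If the graph has $n$ vertices and the weights in a minimum spanning tree lie in $[a,b]$, then the ratio of this tree is at most
$$2-\frac{2a}{a+b+2b/(n-2)},$$
which tends to $2b/(a+b)$ as $n$ grows. They also proved that constructing a 1.00048-approximate solution is NP-hard.

For arbitrary weights, the ratio $5/3+\varepsilon$ was obtained in [1]. The ratio $3/2+\varepsilon$ was reached in [10] for the weights 0 and 1. Grandoni [4] then obtained the expected ratio $3/2+\varepsilon$ for arbitrary weights, using the iterative randomized rounding of [2]. In his analysis, a vertex with two equally heavy edges is charged $1+1/2$ times its power, so the analysis gives nothing better on a long path.

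We borrow several ideas from work on the Steiner tree and set cover problems. Local search with a harmonic potential was used for these problems in [11] and [5]. In [6], this potential is reduced in anticipation of later rerouting. Li, Zeng, Zhang, and Zhang [9] reduce the Steiner tree problem to a bounded range of weights, cut a solution into trees of bounded size, and let the terminals of such a tree attach to those already connected. We use all three of their steps, and the reduction in Section 4 adapts theirs. The approximation bounds of these papers concern additive costs and do not carry over directly to vertex powers.

In this article, we obtain the deterministic ratio $421/288+\varepsilon$ for arbitrary nonnegative rational weights (Theorem 1). We also obtain a ratio depending on $a$ and $b$ that is smaller than the estimate of [3] whenever $a<b$ (Theorem 2). The new ingredient is in Section 2. An unconnected part of a rooted tree may be attached downward as well as upward, which lets two neighboring parts share one transmitter. We construct a submodular upper bound on the attachment cost that retains a fixed part of this saving on every weighted tree.

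## 1. STATEMENT OF THE PROBLEM AND THE POTENTIAL

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ vertices and rational edge weights $c_e\ge0$. For an edge set $F$, the *power* $\pi_F(v)$ of a vertex $v$ is the largest weight of an edge of $F$ incident to $v$, or zero if there is no such edge. Put $W(F)=\sum_v\pi_F(v)$. The problem is
$$W(T)\to\min_T, \tag{1}$$
where $T$ ranges over the spanning trees of $G$. Let $T^*$ be an optimal tree and $W^*=W(T^*)$.

The function $W$ is monotone and subadditive. In particular, it suffices to construct a connected spanning subgraph. Rooting a tree and assigning each edge to its lower end gives the known inequality
$$\sum_{e\in T}c_e\le W(T). \tag{2}$$
Throughout, $\alpha=421/288$, $H_d=1+1/2+\dots+1/d$, and $t^+=\max\{t,0\}$.

We describe a subset $U$ of a finite set $X$ by the variables $x_v$, equal to 1 for $v\in U$ and to 0 otherwise. A function $\varphi$ on the subsets of $X$ is *submodular* if $\varphi(U)+\varphi(U')\ge\varphi(U\cup U')+\varphi(U\cap U')$ for all $U,U'$. Linear functions, maxima of variables, and products of variables taken with a minus sign are submodular. So are their nonnegative combinations.

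Let $X_q$ be a random set containing each element of $X$ independently with probability $q$. If $\varphi(\varnothing)=0$, define
$$\widehat\varphi(U)=\int_0^1\mathbb E\,\varphi(U\cap X_q)\,\frac{dq}{q}.$$
This is the potential of Hart and Mas-Colell [7]. Direct integration shows that $\widehat\varphi(X)$ equals

- $1/d$ if $\varphi$ is a product of $d$ distinct variables;
- $H_d$ if $\varphi$ is the maximum of $d$ distinct variables;
- $1-1/(d+1)$ if $\varphi$ is one variable times the maximum of $d$ other variables.

**Lemma 1.** *Let $\varphi$ be submodular with $\varphi(\varnothing)=0$. If disjoint sets $A_1,\dots,A_M$ cover $U$, then*
$$\sum_{j=1}^M\big(\widehat\varphi(U)-\widehat\varphi(U\setminus A_j)\big)\ge\varphi(U).$$

*Proof.* Write $\varphi$ as a multilinear polynomial without a constant term. Passing to $\widehat\varphi$ divides each monomial of degree $d$ by $d$. Hence
$$\sum_{v\in U}\big(\widehat\varphi(U)-\widehat\varphi(U\setminus\{v\})\big)=\varphi(U).$$
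For every fixed $Y$, the function $U\mapsto\varphi(U\cap Y)$ is submodular, so $\widehat\varphi$ is submodular too. Removing the elements of $U\cap A_j$ one at a time, we get
$$\widehat\varphi(U)-\widehat\varphi(U\setminus A_j)\ge\sum_{v\in U\cap A_j}\big(\widehat\varphi(U)-\widehat\varphi(U\setminus\{v\})\big).$$
It remains to sum over $j$. □

## 2. SOME ESTIMATES FOR A WEIGHTED TREE

In this section, $T$ is an arbitrary tree with nonnegative edge weights and root $o$, and $p(v)$ is the parent of $v$. Let $U\subseteq V(T)$. In the algorithm, $U$ will consist of the vertices that still rely on $T$ for their connection.

An edge set $F\subseteq E(T)$ *serves* $U$ if every vertex of $U$ is joined by a path in $F$, possibly of length zero, to $o$ or to a vertex outside $U$. Let $f_T(U)$ be the least value of $W(F)$ over such sets. We will bound $f_T$ from above by a submodular function whose potential at $V(T)$ is at most $\alpha W(T)$.

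For $\tau\ge0$, consider the forest formed by the edges of weight greater than $\tau$. Its components with at least one edge are the *level trees*, and we denote their set by $\mathcal Q_\tau$. Writing $|Q|$ for the number of vertices of $Q$, we have
$$W(T)=\int_0^\infty\sum_{Q\in\mathcal Q_\tau}|Q|\,d\tau. \tag{3}$$

Fix a level tree $Q$, and let $r=r(Q)$ be its top vertex. For $v\in Q$, put $y_v=1$ if $v$ has a child in $Q$ that belongs to $U$, and $y_v=0$ otherwise. Put $z_v=\max\{x_v,y_v\}$.

A *block* is a connected component of the subgraph of $Q$ induced by the vertices of $U$. An *exit* of a block is an edge of $Q$ from a vertex of the block to a child $v$ with $x_v=0$ and $y_v=1$. Let $B_Q$ be the number of blocks that do not contain $r$ and have no exit. Define
$$R_Q(U)=\frac13\Big(2x_r+2y_r+\sum_{v\in Q\setminus\{r\}}(x_v+2z_v)+B_Q\Big). \tag{4}$$

**Lemma 2.** *For every $U\subseteq V(T)$,*
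$$f_T(U)\le\int_0^\infty\sum_{Q\in\mathcal Q_\tau}R_Q(U)\,d\tau.$$

*Proof.* Give $o$ an auxiliary parent outside $U$, joined to it by an edge of weight zero. This does not change the level trees. An edge set that joins every vertex of $U$ to a vertex outside $U$ serves $U$ once the auxiliary edge is deleted. We construct three such sets and average their costs.

The first set $F_0$ consists of the edges $(v,p(v))$ with $v\in U$. Write $\pi=\pi_{F_0}$. Counting the vertices of power greater than $\tau$ gives
$$W(F_0)=\int_0^\infty\sum_{Q\in\mathcal Q_\tau}\Big(y_r+\sum_{v\in Q\setminus\{r\}}z_v\Big)d\tau. \tag{5}$$

Call a vertex a *hub* if it lies outside $U$ and has a child in $U$. Each component $S$ of the induced forest $T[U]$ hangs from a hub by its *upper edge*, whose weight we denote by $\kappa(S)$. The power $\pi(h)$ of a hub $h$ is the largest $\kappa(S)$ over the components hanging from $h$.

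Put $\chi_\tau(S)=1$ if $\tau<\kappa(S)$ and the block at level $\tau$ containing the top vertex of $S$ has no exit. Otherwise put $\chi_\tau(S)=0$. Define the nonnegative quantities
$$\omega_\tau(S)=\chi_\tau(S)+\sum_{Q\in\mathcal Q_\tau:\ r(Q)\in S}\big(2-y_{r(Q)}\big),\qquad \omega(S)=\int_0^\infty\omega_\tau(S)\,d\tau .$$
At level $\tau$, a block avoids the top of its level tree exactly when it contains the top vertex of a component $S$ with $\kappa(S)>\tau$. Therefore $\sum_S\chi_\tau(S)=\sum_QB_Q$, and
$$D:=\sum_{\text{hubs }h}\pi(h)-\sum_S\omega(S)=\int_0^\infty\sum_{Q\in\mathcal Q_\tau}\Big(\sum_{v\in Q}(1-x_v)y_v-x_r(2-y_r)-B_Q\Big)d\tau. \tag{6}$$

*Reattaching one component.* Suppose that $S$ hangs from $h$ and $\omega(S)<\kappa(S)$. We claim that some $u\in S$ has a child $v$ that is a hub and satisfies
$$(c_{uv}-\pi(u))^++(c_{uv}-\pi(v))^+\le\omega(S). \tag{7}$$

Since $\chi_\tau(S)=0$ for some $\tau<\kappa(S)$, there is a descending path $h,\dots,u,v,w$ with $u\in S$, $v\notin U$, and $w\in U$. Choose such a path whose smallest edge weight $\lambda$ is as large as possible. Then $\chi_\tau(S)=1$ whenever $\lambda\le\tau<\kappa(S)$.

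To prove (7), it suffices to show for every $\tau<c_{uv}$ that at most $\omega_\tau(S)$ of the two vertices $u,v$ have power at most $\tau$. Let $Q\in\mathcal Q_\tau$ contain the edge $(u,v)$, and let $r=r(Q)$.

*Case 1:* $r\in S$. The inequality $\pi(u)\le\tau$ is possible only if $u=r$ and $y_r=0$. So the number in question is at most $2-y_r\le\omega_\tau(S)$.

*Case 2:* $r\notin S$. Then $Q$ contains the whole path from $h$ to $v$. Hence $\pi(u)>\tau$ and $\kappa(S)>\tau$. If $\pi(v)\le\tau$, then $\lambda\le c_{vw}\le\pi(v)\le\tau$, and so $\chi_\tau(S)=1$.

This proves (7). Call $(u,v)$ the *lower edge* of $S$.

*Switching at one hub.* List the components hanging from a hub $h$ as $S_1,\dots,S_m$, in nonincreasing order of $\kappa$. Let $j\in\{0,\dots,m\}$ be the largest index such that $\omega(S_i)<\kappa(S_i)$ for all $i\le j$. To *switch at* $h$ is to replace the upper edges of $S_1,\dots,S_j$ by their lower edges.

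After the switch, the power of $h$ is zero if $j=m$, and it is $\kappa(S_{j+1})\le\omega(S_{j+1})$ otherwise. By (7), the other powers grow by at most $\omega(S_1)+\dots+\omega(S_j)$ in total. Thus the change in $W$ is at most $\sum_{i=1}^m\omega(S_i)-\pi(h)$.

*Switching at many hubs.* Call a hub even or odd according to the number of hubs among its proper ancestors. The upper and lower edges of a component lead to hubs of opposite parity. Obtain $F_1$ from $F_0$ by switching at all odd hubs, and $F_2$ from $F_0$ by switching at all even hubs.

In both sets, each component of $T[U]$ remains attached to a vertex outside $U$. No hub at which we switch receives a new edge. The power of any other vertex $v$ grows by at most the sum of $(c_e-\pi(v))^+$ over its new edges $e$. So the estimates for single hubs add up, and
$$W(F_1)+W(F_2)\le2W(F_0)-D.$$
Averaging over $F_0,F_1,F_2$, we obtain $f_T(U)\le W(F_0)-D/3$. Substituting (5) and (6), and using $(1-x_v)y_v=z_v-x_v$ for $v\ne r$, we arrive at the integrand (4). □

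We next replace $R_Q$ by a submodular function. Let $d_v$ be the number of children of $v$ in $Q$. A *fork* is a vertex $v\ne r$ with $d_v\ge2$. For every $v\ne r$ with $d_v\ge1$, declare one child of $v$ in $Q$ to be *main*, choosing a fork if there is one among these children. No child of $r$ is main. This choice does not depend on $U$.

The vertices of $Q\setminus\{r\}$ split into descending *chains* $C=(v_1,\dots,v_\ell)$, where $v_1$ is not main, $v_2,\dots,v_\ell$ are main, and $v_\ell$ is a leaf of $Q$. For such a chain, put $v_0=p(v_1)$ and
$$P_C=x_{v_0}x_{v_1}\prod_{i=2}^{\ell-1}x_{v_i},$$
where an empty product equals 1. Define
$$g_Q(U)=\frac13\Big(2\sum_{v\in Q}x_v+2y_r+2\sum_{v\in Q\setminus\{r\}}z_v-\sum_{v\text{ main}}x_{p(v)}z_v-\sum_CP_C\Big). \tag{8}$$

**Lemma 3.** *The function $g_Q$ is submodular, $g_Q(\varnothing)=0$, and $g_Q(U)\ge R_Q(U)$ for all $U$.*

*Proof.* Clearly, $g_Q(\varnothing)=0$. For a main vertex $v$, we have
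$$2z_v-x_{p(v)}z_v=z_v+\max\{x_{p(v)},z_v\}-x_{p(v)}.$$
After this substitution, (8) is a linear function plus a nonnegative combination of maxima of variables and of the functions $-P_C$. Hence it is submodular.

The number of blocks not containing $r$ equals $\sum_{v\ne r}x_v(1-x_{p(v)})$. Let $B'_Q$ be the number of those that have an exit, so that this sum is $B_Q+B'_Q$. Every vertex other than $r$ is either main or the first vertex of a chain. Subtracting (4) from (8), we therefore get
$$3(g_Q-R_Q)=B'_Q+\sum_C(x_{v_0}x_{v_1}-P_C)-\sum_{v\text{ main}}x_{p(v)}(1-x_v)y_v. \tag{9}$$

All terms of the sum over $C$ are nonnegative. The last sum counts the main vertices $v$ for which $(p(v),v)$ is an exit. Such a vertex is not a leaf, so in its chain $C$ we have $v=v_j$ with $2\le j\le\ell-1$. There are two possibilities.

If $v_0,\dots,v_{j-1}\in U$, then $x_{v_0}x_{v_1}-P_C=1$, because $x_{v_j}=0$ is a factor of $P_C$. Each chain has at most one such $j$.

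Otherwise, the top vertex of the block containing $v_{j-1}$ is one of $v_1,\dots,v_{j-1}$. This block is counted in $B'_Q$. It determines $v$, which is the first vertex outside $U$ on the chain below the top of the block.

Thus the last sum in (9) does not exceed the two terms before it. □

**Lemma 4.** *For every level tree $Q$, we have $\widehat g_Q(V(T))\le\alpha|Q|$.*

*Proof.* Put $J=3\widehat g_Q(V(T))$. The three integrals listed in Section 1 give
$$J=2|Q|+2H_{d_r}+2\sum_{v\ne r}H_{d_v+1}-\sum_{v\text{ main}}\Big(1-\frac1{d_v+2}\Big)-\sum_C\frac1{\max\{2,|C|\}}. \tag{10}$$
Let $\Lambda$ be the number of chains, which is also the number of leaves. Let $\mu$ be the number of main forks.

The quantity $1-1/(d_v+2)$ equals $1/2$ for a leaf and $2/3$ for $d_v=1$. For a fork it is at least $2/3+1/12$. Hence the two subtracted sums in (10) total at least $\sum_C\sigma(|C|)+\mu/12$, where
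$$\sigma(1)=\frac12,\qquad\sigma(\ell)=\frac23(\ell-2)+\frac12+\frac1\ell\quad(\ell\ge2).$$
We have $\sigma(\ell)\ge59\ell/96-3/8$. This is clear for $\ell=1$. For integer $\ell\ge2$, the difference of the two sides is
$$\frac{(\ell-4)(5\ell-24)}{96\,\ell}\ge0.$$

The chains contain $|Q|-1$ vertices in total, and $5-59/96=3\alpha$. Moreover, $2H_{d_v+1}-3$ equals $-1$ for a leaf and $0$ for $d_v=1$. Consequently,
$$J\le3\alpha(|Q|-1)+2+2H_{d_r}+\sum_{v\text{ fork}}(2H_{d_v+1}-3)-\frac58\Lambda-\frac\mu{12}. \tag{11}$$

We now use the relations
$$\Lambda=d_r+\sum_{v\text{ fork}}(d_v-1),\qquad 2\mu\ge\sum_{v\text{ fork}}(3-d_v)-d_r. \tag{12}$$
The first is the usual count of leaves. The second says that the number of forks minus $2\mu$ is at most $d_r+\sum_{v\text{ fork}}(d_v-2)$. To verify it, group the forks by their parents. The children of $r$ contribute at most $d_r$. If $u\ne r$ has $k\ge1$ forks among its children, then exactly one of them is main. So they contribute $k-2\le d_u-2$, which is negative unless $u$ is a fork. Since $d_v-2\ge0$ for all forks, the inequality follows.

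Substituting (12) into (11) gives
$$J\le3\alpha(|Q|-1)+\Big(2+2H_{d_r}-\frac7{12}d_r\Big)+\sum_{v\text{ fork}}\Big(2H_{d_v+1}-\frac52-\frac7{12}d_v\Big).$$
The expression in $d_r$ is largest at $d_r=3$, where it equals $47/12<3\alpha$. The expression in $d_v$ vanishes at $d_v=2$ and decreases afterwards, because $2/(d+2)<7/12$ for $d\ge2$. Therefore $J\le3\alpha|Q|$. □

Put $g_T=\int_0^\infty\sum_{Q\in\mathcal Q_\tau}g_Q\,d\tau$. The set $\mathcal Q_\tau$ changes only when $\tau$ passes an edge weight, so $g_T$ is a finite nonnegative combination of the functions $g_Q$. Lemmas 2–4 and identity (3) yield

**Lemma 5.** *For every rooted tree $T$ with nonnegative edge weights, the function $g_T$ is submodular, $g_T(\varnothing)=0$, $g_T\ge f_T\ge0$, and $\widehat g_T(V(T))\le\alpha W(T)$.*

## 3. A LOCAL IMPROVEMENT ALGORITHM FOR A PARTICULAR CASE

Call an instance of Problem (1) *$L$-bounded* if two conditions hold:

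- the vertices are partitioned into $N\ge2$ *clusters*, and every two vertices of a cluster are joined by an edge of weight zero;
- all edges between different clusters have weights in $(\beta/L,\beta]$ for some $\beta>0$.

In every spanning tree of such an instance, each cluster contains an end of an edge of positive weight. Hence
$$W^*\ge N\beta/L. \tag{13}$$

Fix a positive integer $K$. If $N\le K$, we solve the problem exactly by trying all sets of $N-1$ edges of positive weight together with the zero-weight edges. So assume that $N>K$.

A *fragment* is a subtree $T$ of the graph with at most $2K$ edges, possibly a single vertex. Fix a root $o(T)$ in each fragment. Put
$$\varphi_T(U)=g_T(U)+2\beta x_{o(T)},\qquad\Phi_T=\widehat\varphi_T .$$
By Lemma 5, the function $\varphi_T$ satisfies the assumptions of Lemma 1, the potential $\Phi_T$ is nonnegative, and
$$\Phi_T(V(T))\le\alpha W(T)+2\beta. \tag{14}$$

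The algorithm keeps a list of pairs $(T_i,U_i)$, where $T_i$ is a fragment and $U_i\subseteq V(T_i)$. The potential of the list is $\Psi=\sum_i\Phi_{T_i}(U_i)$.

**Initial step.** Choose one vertex $v$ in each cluster, and enter the one-vertex fragment $v$ in the list with the set $\{v\}$.

**General step.** A *move* is given by a fragment $T$ and a union $A$ of some of the clusters that meet $T$. It replaces every $U_i$ by $U_i\setminus A$ and then appends $(T,V(T))$ to the list. As long as some move lowers $\Psi$ by at least $\beta$, perform such a move.

**Final step.** For each $i$, find a set $F_i\subseteq E(T_i)$ that serves $U_i$ and has $W(F_i)=f_{T_i}(U_i)$. Let $Z$ consist of all $F_i$ and all zero-weight edges. Add edges between different components of $(V,Z)$ until it is connected, and output a spanning tree of the result.

**Lemma 6.** *For fixed $K$, the algorithm runs in polynomial time. On every $L$-bounded instance it constructs an $(\alpha+15L/K)$-approximate solution.*

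*Proof.* Initially $\Psi=2\beta N$, and $\Psi$ is always nonnegative. So there are at most $2N$ moves. There are $n^{O(K)}$ possible moves at each step. Every fragment has at most $2K+1$ vertices, so $\Phi_T$ and $f_T$ can be computed exactly by enumeration. Thus the running time is polynomial.

Consider the final list. Call $o(T_i)$ an *anchor* if $o(T_i)\in U_i$. We show by downward induction on $i$ that $Z$ joins every vertex of $T_i$ to an anchor. A vertex of $V(T_i)\setminus U_i$ was removed from $U_i$ by a later move. Its cluster therefore meets some $T_j$ with $j>i$, and the induction hypothesis applies. A vertex of $U_i$ is joined by $F_i$ to a vertex of $V(T_i)\setminus U_i$ or to $o(T_i)$. The latter is either an anchor or itself lies outside $U_i$. This completes the induction.

The initial fragments meet all clusters, so every component of $(V,Z)$ contains an anchor. Each added edge raises $W$ by at most $2\beta$. The cost $W_{\rm alg}$ of the output therefore satisfies
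$$W_{\rm alg}\le\sum_i\varphi_{T_i}(U_i). \tag{15}$$

To bound this sum, take $N-1$ edges of $T^*$ that connect the clusters. Inside each cluster, join their ends by a path of zero-weight edges. We get a tree $T^\circ$ that meets all clusters, has fewer than $2N$ edges, and satisfies $W(T^\circ)\le W^*$.

Root $T^\circ$ and divide its edges into fragments as follows. While at least $K$ edges remain, choose a deepest vertex with at least $K$ edges below it. Each branch below this vertex has at most $K$ edges, so some union of branches has between $K$ and $2K$ edges. Cut this union off as a fragment. The edges left at the end, if any, form one more fragment.

Denote these fragments by $Y_1,\dots,Y_M$. Then $M\le2N/K+1\le3N/K$. We have $\sum_j|V(Y_j)|=|V(T^\circ)|+M-1$, and each repeated occurrence of a vertex costs at most $\beta$. Hence
$$\sum_jW(Y_j)\le W^*+\beta M. \tag{16}$$

Assign each cluster to one fragment $Y_j$ that meets it, and let $A_j$ be the union of the clusters assigned to $Y_j$. Since the algorithm has stopped, the move $(Y_j,A_j)$ does not lower $\Psi$ by $\beta$ or more. By (14),
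$$\sum_i\big(\Phi_{T_i}(U_i)-\Phi_{T_i}(U_i\setminus A_j)\big)\le\alpha W(Y_j)+3\beta .$$
The sets $A_j$ partition $V$. Summing over $j$ and applying Lemma 1, (15), (16), and (13), we obtain
$$W_{\rm alg}\le\alpha W^*+(\alpha+3)\beta M\le\alpha W^*+\frac{15\beta N}{K}\le\Big(\alpha+\frac{15L}K\Big)W^*. \qquad\square$$

## 4. ACCURACY ESTIMATES IN THE GENERAL CASE

Consider an arbitrary instance of Problem (1). Following [9], we divide the weights into ranges with shifted boundaries. Fix a positive integer $k$. For a shift $s\in\{0,\dots,k-1\}$ and $j\in\mathbb Z$, put $\beta_j=2^{s+kj}$. Let $G_j$ be the spanning subgraph formed by the edges of weight at most $\beta_j$. Let $E_j$ be the set of edges with weights in $(\beta_{j-1},\beta_j]$.

For each of the at most $|E|$ indices with $E_j\neq\varnothing$, construct a graph $\Gamma_j$ on $V$. Its clusters are the vertex sets of the components of $G_{j-1}$. Its edges are zero-weight edges between all pairs inside each cluster, together with the edges of $E_j$ that join different clusters. The components of $\Gamma_j$ and $G_j$ have the same vertex sets.

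Every component of $\Gamma_j$ with at least two clusters is a $2^k$-bounded instance. Apply the algorithm of Section 3 to it with $K=k2^k$. Let $F^{(s)}$ consist of the positive-weight edges of all resulting trees and the zero-weight edges of $G$.

By induction on $j$, the edges of $F^{(s)}$ of weight at most $\beta_j$ connect each component of $G_j$. The induction starts at any $j$ for which $\beta_j$ is below all positive weights. Thus $(V,F^{(s)})$ is connected. If $W_j^*$ denotes the sum of the optima for the components of $\Gamma_j$, then Lemma 6 gives
$$W(F^{(s)})\le\Big(\alpha+\frac{15}k\Big)\sum_jW_j^*. \tag{17}$$

Let $m_j$ be the number of edges of $T^*$ heavier than $\beta_j$. In $\Gamma_j$, take the zero-weight edges and those edges of $T^*\cap E_j$ that join different clusters. They connect the ends of every edge of $T^*$ of weight at most $\beta_j$, so they leave at most $m_j+1$ components. Adding at most $m_j$ edges of $\Gamma_j$ connects each component of $\Gamma_j$. Hence
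$$W_j^*\le W(T^*\cap E_j)+2\beta_jm_j .$$

For $t\ge0$, put $\theta_s(t)=\sum_{j:\,\beta_j<t}\beta_j$. A vertex of power $t$ in $T^*$ contributes at most $t+\theta_s(t)$ to $\sum_jW(T^*\cap E_j)$. Therefore
$$\sum_jW_j^*\le W^*+\sum_{v\in V}\theta_s(\pi_{T^*}(v))+2\sum_{e\in T^*}\theta_s(c_e).$$
The sum of $\theta_s(t)$ over all shifts is the sum of the integer powers of two below $t$, which is at most $2t$. By (2), some shift satisfies $\sum_jW_j^*\le(1+6/k)W^*$.

We try all $k$ shifts and output a spanning tree of the cheapest $F^{(s)}$. By (17), its cost is at most $(\alpha+15/k)(1+6/k)W^*$. Taking $k$ sufficiently large in terms of $\varepsilon$, we have proved

**Theorem 1.** *For every fixed $\varepsilon>0$, there is a deterministic polynomial algorithm that, given a connected graph with nonnegative rational edge weights, constructs a spanning tree $T$ with*
$$W(T)\le\Big(\frac{421}{288}+\varepsilon\Big)W^*.$$
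*In particular, a 1.462-approximate solution to Problem* (1) *can be constructed in polynomial time.*

Now suppose, as in [3], that the edge weights of a minimum spanning tree $P$ lie in $[a,b]$. Put $\gamma=\alpha+\varepsilon$. The least edge weight $a_0$ of $G$ occurs in $P$, so $a_0\ge a$.

Subtracting $a_0$ from all weights lowers the cost of every spanning tree by exactly $na_0$. Theorem 1, applied to the reduced weights, gives a tree $T$ with
$$W(T)\le na_0+\gamma(W^*-na_0)\le\gamma W^*-(\gamma-1)na.$$
Let $T'$ be the cheaper of $T$ and $P$. Since $W(T')\le W(P)\le nb$, we have
$$\gamma W^*\ge W(T')+(\gamma-1)na\ge W(T')\Big(1+(\gamma-1)\frac ab\Big).$$
We have thus obtained

**Theorem 2.** *Fix $\varepsilon>0$ and put $\gamma=421/288+\varepsilon$. There is a deterministic polynomial algorithm for Problem* (1) *with the following guarantee. If the edge weights of a minimum spanning tree lie in $[a,b]$, where $a\ge0$ and $b>0$, then the constructed tree $T'$ satisfies*
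$$\frac{W(T')}{W^*}\le\frac{\gamma b}{b+(\gamma-1)a}. \tag{18}$$
*As $\varepsilon\to0$, the right-hand side tends to $421b/(288b+133a)$.*

**Remark 1.** For $a<b$, the right-hand side of (18) is strictly increasing in $\gamma$. At $\gamma=2$ it equals $2b/(a+b)$, which does not exceed the estimate of [3] for any $n\ge3$. At $\gamma=3/2$ it equals the limiting bound that the same subtraction would give from [4]. So for $\varepsilon<11/288$ and all $a<b$, the bound (18) is smaller than both.

## 5. CONCLUSIONS

For every fixed $\varepsilon>0$, we have given a deterministic polynomial $(421/288+\varepsilon)$-approximate algorithm for constructing an optimal communication tree with arbitrary nonnegative rational weights. We have also given a sharper ratio when the weights of a minimum spanning tree lie in a given interval.

The result is theoretical. The degree of the polynomial in our running time bound grows exponentially in $1/\varepsilon$, whereas the estimate of [3] needs only a minimum spanning tree. We have not improved the inapproximability bounds, and the best ratio attainable in polynomial time remains unknown.

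## REFERENCES

1. E. Althaus, G. Călinescu, I. I. Măndoiu, S. Prasad, N. Tchervenski, and A. Zelikovsky, "Power Efficient Range Assignment for Symmetric Connectivity in Static Ad Hoc Wireless Networks," Wireless Networks **12** (3), 287–299 (2006).
2. J. Byrka, F. Grandoni, T. Rothvoß, and L. Sanità, "Steiner Tree Approximation via Iterative Randomized Rounding," J. ACM **60** (1), Article 6 (2013).
3. A. I. Erzin, R. V. Plotnikov, and Yu. V. Shamardin, "On Some Polynomially Solvable Cases and Approximate Algorithms in the Optimal Communication Tree Construction Problem," J. Appl. Indust. Math. **7** (2), 142–152 (2013).
4. F. Grandoni, "On Min-Power Steiner Tree," arXiv:1205.3605 (2012).
5. A. Gupta, E. Lee, and J. Li, "A Local Search-Based Approach for Set Covering," arXiv:2211.04444 (2022).
6. I. Hajiaghayi and M. Hajiaghayi, "From Steiner Forest to Steiner Tree: Breaking the ln 4 Barrier," arXiv:2612.21415 (2026).
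7. S. Hart and A. Mas-Colell, "Potential, Value, and Consistency," Econometrica **57** (3), 589–614 (1989).
8. L. M. Kirousis, E. Kranakis, D. Krizanc, and A. Pelc, "Power Consumption in Packet Radio Networks," Theor. Comput. Sci. **243**, 289–305 (2000).
9. A. Li, J. Zeng, I. Zhang, and S. Zhang, "An Improved Steiner Tree Approximation Algorithm," arXiv:2612.27841 (2026).
10. Z. Nutov and A. Yaroshevitch, "Wireless Network Design via 3-Decompositions," Inform. Process. Lett. **109** (19), 1136–1140 (2009).
11. V. Traub and R. Zenklusen, "Local Search for Weighted Tree Augmentation and Steiner Tree," arXiv:2107.07403 (2021).
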